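\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Block-Term Hyperspectral Unmixing Is Identifiable Under Unknown Nonlinear Mixing,\\ Even From One Band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block-term decomposition with rank-$(L,L,1)$ terms ({\sf LL1}) is used in hyperspectral unmixing because it needs no pure pixels. Its guarantees assume that the materials mix linearly. This work shows that linearity is unnecessary. Let $R$ generic rank-$L$ abundance maps that sum to one pass through an unknown analytic mixing function, which need not be injective. Under a nondegeneracy condition on the function and a lower bound on the ranks, we prove that a single finite image determines the maps exactly, up to their order. The fitted function may range over any tame class with $n$ parameters, such as a neural network. Images with side length $n+8R^4L$ suffice, which is of optimal order in $n$ and $L$. The result holds for any number of bands. In particular, one nonlinear band identifies all the materials, whereas one linear band does not. When an inverse of the mixing function lies in the span of known features, we also give an exact polynomial-time algorithm.
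\end{abstract}

\section{Introduction}

A pixel of a remotely sensed image usually covers several materials. {\it Hyperspectral unmixing} (HU) seeks the spectra of these materials (the endmembers) and their proportions in every pixel (the abundances). Neither is observed, so the first question about any HU model is whether the image determines them.

Most answers concern the {\it linear mixture model} (LMM). The geometric ones require pixels that are pure or well spread over the simplex \cite{Ma}. Qian {\it et al.} \cite{Qian} assumed instead that each abundance map is a low-rank matrix. The image then follows the {\sf LL1} tensor model, which has a developed uniqueness theory \cite{DL,DDL}. Ding, Fu and Zhao \cite{Ding} wrote this model with two factors, the endmembers and the maps. They imposed low rank, nonnegativity and sum-to-one directly on the maps.

Multiple scattering and intimate mixing make many scenes nonlinear, and the form of the nonlinearity is rarely known \cite{Dobigeon}. Identifiability is then much harder to obtain. The guarantees known to us restrict the form of the mixing function or its Jacobian, or assume statistical structure in the sources \cite{Yang,Lyu21,Lyu22,Aux,Manring,Zheng,DICA}. They also assume that the mixing is invertible.

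In the two-factor formulation of \cite{Ding}, the constraints on the maps make no reference to the mixing process. One can therefore keep them and replace the endmember matrix by an unknown function. We ask whether these constraints alone identify the abundances.

\noindent{\bf Contributions}: We answer this question affirmatively.

\noindent$\bullet$ {\bf Identifiability Under Unknown Nonlinear Mixing.}
Generic low-rank, sum-to-one maps are determined up to a permutation (Theorem~\ref{thm:main}). No pure pixels, independence or invertibility are assumed, and one band can suffice. The guarantee is exact for a finite image. The rank and the number of fitted parameters may both grow in proportion to the side of the image.

\noindent$\bullet$ {\bf An Exact Polynomial-Time Algorithm.}
If the abundances are unknown affine combinations of known features of the pixels, they can be computed by linear algebra (Theorem~\ref{thm:alg}). This covers the LMM and the usual bilinear models with enough bands.

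\noindent$\bullet$ {\bf Limits of the Guarantee.}
Identifiability fails for one linear band, so the nondegeneracy condition cannot be dropped. The required image size is optimal up to a factor that depends only on the numbers of materials and bands.

\noindent{\bf Notation.}
We write $\one$ for an all-ones vector, $e_r$ for a unit vector, $D$ for the differential, and $\dagger$ for the pseudo-inverse. The probability simplex in $\RR^R$ is $\Delta$, its relative interior is $\Delta^\circ$, and its direction space is $H=\{z:\one^\top z=0\}$. Throughout,
\[
R\ge3,\qquad d=R-1,\qquad N=RL+1 .
\]

\section{Preliminary}

\subsection{{\sf LL1}-Based HU}
An image has pixels $y_{ij}\in\RR^K$ for $i\le I$ and $j\le J$. Material $r$ has the abundance map $S_r\in\RR^{I\times J}$, and $s_{ij}=(S_r(i,j))_{r\le R}$. The feasible set of \cite{Ding} is
\[
\mathcal S=\Big\{(S_r)_{r}:\ \rank S_r\le L,\ S_r\ge0,\ \sum_r S_r=\one\one^\top\Big\}.
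\]
Under the LMM, $y_{ij}=\sum_r S_r(i,j)c_r$, where the $c_r$ are the endmembers. Write $S_r=A_rB_r^\top$, with $L$ columns in each factor. For generic unconstrained factors and $K\ge R$, this decomposition is essentially unique if $R\le(I-L)(J-L)$ \cite{DDL}.

\subsection{Nonlinear Mixtures, Identifiability}
We study the model
\begin{equation}\label{eq:model}
y_{ij}=f(s_{ij}),\qquad f:\Delta\to\RR^K\ \text{unknown}.
\end{equation}
The endmembers are the vectors $f(e_r)$. Without further structure, \eqref{eq:model} is unidentifiable, even for independent sources \cite{HP}.

The closest positive results concern post-nonlinear mixtures, in which each band of a linear mixture undergoes an invertible scalar distortion \cite{Yang,Lyu21,Lyu22}. General invertible $f$ has been treated using auxiliary variables \cite{Aux}, nonsmooth source densities \cite{Manring}, sparse Jacobians \cite{Zheng}, and scattered Jacobians \cite{DICA}. Exact recovery in these works is a statement about infinitely many samples, and it often leaves an unknown distortion of each source. Low-rank maps have been used to regularize bilinear unmixing \cite{Gao}, but we know of no identifiability theorem for them under \eqref{eq:model}.

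\subsection{Challenges}
\noindent$\bullet$ {\bf No Multilinear Structure.}
The bands of \eqref{eq:model} typically have full rank, so tensor uniqueness theorems say nothing about them.

\noindent$\bullet$ {\bf No Inverse.}
If two invertible models fit the same image, one set of abundances is a pixelwise function of the other. Existing proofs start from this fact. It is unavailable when $K<R-1$.

\noindent$\bullet$ {\bf Nongeneric Factors.}
Factors drawn from a joint density violate the sum-to-one constraint with probability one. Genericity has to be defined within $\mathcal S$.

\section{Nonlinear {\sf LL1} Decomposition for HU}

\subsection{Sum-to-One Scenes}
Split each $a\in\RR^N$ into blocks $a^{(0)}\in\RR$ and $a^{(1)},\dots,a^{(R)}\in\RR^L$. Define the bilinear map
\[
s(a,b)=\big(\langle a^{(r)},b^{(r)}\rangle\big)_{r=1}^R .
\]
Given $S_r=A_rB_r^\top$, the {\it profiles} of row $i$ and column $j$ are
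\begin{align*}
a_i&=(1,A_1(i,:),\dots,A_R(i,:)),\\
b_j&=(-1,B_1(j,:),\dots,B_R(j,:)).
\end{align*}
Then $s_{ij}=s(a_i,b_j)$, and the maps sum to one exactly when $a_i\perp b_j$ for all $i,j$.

For a subspace $\cU\subset\RR^N$ of dimension $P$, put $\cV=\cU^\perp$, $Q=N-P$, and
\[
\cA=\{a\in\cU:a^{(0)}=1\},\quad \cB=\{b\in\cV:b^{(0)}=-1\}.
\]
When nonempty, these affine spaces have dimensions $p=P-1$ and $q=Q-1$. Their direction spaces are denoted by $\cU_0$ and $\cV_0$. On $\cU\times\cV$ we have
\begin{equation}\label{eq:sum}
\one^\top s(a,b)=-a^{(0)}b^{(0)} .
\end{equation}

\begin{Def}
A {\it scene of type} $(P,Q)$ is a tuple $(\cU,\{a_i\},\{b_j\})$ with $a_i\in\cA$ and $b_j\in\cB$. It is {\it positive} if all $s_{ij}$ lie in $\Delta^\circ$. A {\it random scene} is drawn from any absolutely continuous distribution on the positive scenes of one type. The {\it margin} of the type is $\mu=\min\{L,P-L,Q-L\}$.
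\end{Def}

Every element of $\mathcal S$ comes from a scene: let $\cU$ be the span of the $a_i$. The scenes of one type form a manifold of dimension $PQ+Ip+Jq$. It contains a scene with all $s_{ij}=\one/R$. A random scene may thus have all its pixels arbitrarily close to the uniform mixture. Its rows and columns may also be strongly dependent.

\subsection{Mixing Functions and Fitting Criterion}
\begin{Def}
Let $f$ be real analytic on $\Delta^\circ$. It is {\it nondegenerate} if no nonzero $z\in\RR^R$ satisfies
\begin{equation}\label{eq:deg}
Df(x)\big(z-(\one^\top z)x\big)=0\quad\text{for all }x\in\Delta^\circ .
\end{equation}
\end{Def}
Equation \eqref{eq:deg} says that the signed blend $z$ is invisible: adding it to a pixel and renormalizing never changes the spectrum. Under the LMM, nondegeneracy means that the endmembers are affinely independent. It holds whenever $Df$ is injective at one point, and it can hold for $K=1$ (see Sec.~\ref{sec:ex}).

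We fit the image with a class $g_\theta:\Delta\to\RR^K$, where $\theta\in\Theta\subset\RR^n$:
\begin{equation}\label{eq:crit}
\text{find }\theta\in\Theta,\ S'\in\mathcal S\quad\text{s.t. } y_{ij}=g_\theta(s'_{ij})\ \ \forall i,j .
\end{equation}
We call $f$ and the class {\it tame} if $f$ and $(\theta,x)\mapsto g_\theta(x)$ are definable in a common o-minimal expansion of the real field \cite{vdD}. This covers everything built from arithmetic, inequalities, roots, $\exp$, $\log$, and functions analytic near a compact box \cite{vdDM}. Polynomial and Hapke models are examples, as are networks of fixed architecture with ReLU, sigmoid or tanh units. The $g_\theta$ need not be continuous.

\subsection{Identifiability Properties}
\begin{Theorem}[Identifiability of nonlinear {\sf LL1}]\label{thm:main}
Let $K\ge1$, let $f$ be nondegenerate, and let $f$ and $\{g_\theta\}$ be tame. Let the image be generated by \eqref{eq:model} from a random scene. Assume that
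\begin{equation}\label{eq:size}
\mu\ge2R^2,\qquad \min\{I,J\}\ge n+8R^4L .
\end{equation}
Then, almost surely, every solution $(\theta,S')$ of \eqref{eq:crit} admits a permutation matrix $\Pi$ such that
\[
s'_{ij}=\Pi s_{ij}\quad\text{for all }i,j,
\]
and $g_\theta(\Pi x)=f(x)$ on a nonempty open subset of $\Delta^\circ$.
\end{Theorem}

If $g_\theta$ is also analytic on $\Delta^\circ$ and both functions are continuous on $\Delta$, the last identity extends to $\Delta$. The endmembers are then identified, however far the pixels are from being pure.

The proof is in Appendix~\ref{app:main}. Its core is the following statement about a continuum of rows and columns, which needs no parametric class. A prime marks the objects of a competing scene.

\begin{proposition}\label{prop:rigid}
Let $\mu\ge2R^2$. For almost every $\cU$, the following holds for all nondegenerate $f$ and all $\cU'$. Let $\cO_1\subset\cA$ and $\cO_2\subset\cB$ be open, with $s(\cO_1\times\cO_2)\subset\Delta^\circ$. Let $\phi$ be a $C^2$ diffeomorphism of $\cO_1$ onto an open subset of $\cA'$. Let $\psi:\cO_2\to\cB'$ be $C^2$, and let $g$ be $C^2$ on an open subset of $\{\one^\top x=1\}$. If
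\begin{equation}\label{eq:fe}
f(s(a,b))=g\big(s(\phi(a),\psi(b))\big)\quad\text{on }\cO_1\times\cO_2,
\end{equation}
then $s(\phi(a),\psi(b))$ is a permutation of $s(a,b)$ at every point.
\end{proposition}

The idea is to freeze the abundances in a few columns. This freezes the Jacobians of $f$ and $g$ there, so the derivative of \eqref{eq:fe} in $b$ becomes linear in $(a,\phi(a))$. Hence $\phi$ is affine on large affine subspaces, where rank arguments apply. The details are in Appendix~\ref{app:rigid}.

\begin{remark}
Suppose that $\Theta$ is compact, that $g_\theta(x)$ is jointly continuous, and that $f$ belongs to the class. For a noisy image, minimize $\sum_{i,j}\|y_{ij}-g_\theta(s'_{ij})\|^2$ over the compact set $\Theta\times\mathcal S$. As the noise vanishes, every limit point of the minimizers solves \eqref{eq:crit}. The estimated maps therefore converge to the true ones, up to order. We do not claim a rate.
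\end{remark}

\subsection{Proposed Approach: An Algebraic Algorithm}
Suppose now that we know features $\varphi:\RR^K\to\RR^m$ with two properties:
\begin{itemize}
\item[(F1)] The entries of $\varphi\circ f$ are analytic on $\Delta^\circ$ and linearly independent modulo constants.
\item[(F2)] Each $x_r$ is an unknown affine function of $\varphi(f(x))$.
\end{itemize}
Write $\varphi_{ij}=\varphi(y_{ij})$. The algorithm learns the unmixing function from $L+1$ columns and then applies it to all pixels.

\smallskip
\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item Compute the space $\cZ$ of all $Z\in\RR^{m\times(L+1)}$ for which $\sum_{j\le L+1}Z(:,j)^\top\varphi_{ij}$ does not depend on $i$.
\item Compute the space $\mathcal T$ of all $m\times m\times m\times(L+1)$ tensors that are symmetric in the first three modes and have every slice $T(\alpha,\beta,:,:)$ in $\cZ$.
\item Draw Gaussian $T,T'\in\mathcal T$ and unfold them to size $m^3\times(L+1)$. Write the eigenvectors of $T'T^\dagger$ with nonzero eigenvalues as $h_r^{\otimes3}$, and solve $T=\sum_r h_r^{\otimes3}z_r^\top$ for the $z_r$.
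\item Set $\widetilde S_r(i,j)=h_r^\top\big(\varphi_{ij}-\sum_l z_r(l)\varphi_{1l}/\one^\top z_r\big)$.
\item Solve $\sum_r\rho_r\widetilde S_r=\one\one^\top$ and return the maps $\rho_r\widetilde S_r$.
\end{enumerate}

\begin{Theorem}[Exact recovery]\label{thm:alg}
Assume (F1) and (F2). Consider a random scene with $P\ge Q\ge L+1$, $L\ge7R$, $J\ge L+1$ and $I>m(L+1)$. Then Algorithm~1 returns $S_1,\dots,S_R$ up to order, almost surely.
\end{Theorem}

If $Q>P$, the theorem applies to the transposed image. The proof is in Appendix~\ref{app:alg}.

\begin{remark}
Step 1 adapts the null-space idea of Lyu and Fu \cite{Lyu22}, with image columns in place of bands. Steps 2 and 3 use the linearization and simultaneous diagonalization techniques of \cite{LRA,DL06,TV,JLV}. Similar linearizations are used for the MinRank problem \cite{Bardet}. The correctness proof is specific to our setting. For $P=Q$, the dimension of $\cZ$ exceeds the range proved in \cite{DWW}. The algebraic {\sf LL1} methods tabulated in \cite{DDL} need a spatial dimension above $(R-1)L$ or minors of order $L+1$, while here $P,Q\le(R-1)L$.
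\end{remark}

\subsection{Computational Complexity}
Step 1 is a linear system with $m(L+1)$ unknowns, and Step 2 has at most $m^3(L+1)$. Step 3 is one eigendecomposition. Steps 4 and 5 cost $O(IJR(m+R))$ operations. In exact arithmetic, the cost is polynomial in $I,J,L,R$ and $m$ jointly.

\section{Examples and Sharpness}\label{sec:ex}
The examples below are analytical. We report no numerical experiments.

\subsection{One Bilinear Band Suffices}
Every quadratic on $\Delta$ can be written as $f(x)=x^\top Wx$ with $W$ symmetric. After homogenization, \eqref{eq:deg} reads
\[
(\one^\top x)(z^\top Wx)=(\one^\top z)\,x^\top Wx .
\]
The left side is a quadratic form of rank at most two. If $W$ is nonsingular, then $R\ge3$ forces $\one^\top z=0$, and so $z=0$. Thus $f$ is nondegenerate.

One band of the bilinear model $\sum_rc_rx_r+\sum_{r<t}c_rc_tx_rx_t$ \cite{Dobigeon} has $2W=c\one^\top+\one c^\top+cc^\top-\mathrm{diag}(c)^2$. This matrix is nonsingular at $c=\one$, hence for almost every $c$. Theorem~\ref{thm:main} then applies with $K=1$.

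With many bands, the endmembers and their interaction spectra are typically linearly independent. Then (F1) and (F2) hold with a subset of the bands as features, and Theorem~\ref{thm:alg} applies.

\subsection{One Linear Band Does Not Suffice}
Let $I,J\ge N$ and $Y=\sum_rc_rS_r$ with scalar $c_r$. The columns of $Y$ lie in a $P$-dimensional space containing $\one$, and its rows lie in a $Q$-dimensional space containing $\one$. Such matrices form a set of dimension at most $p(I-P)+q(J-Q)+PQ$. The abundance tuples form a set of dimension $PQ+Ip+Jq-RL^2$, as shown at the start of the proof of Lemma~\ref{lem:dim}. The second number is larger, because $Pp+Qq\ge(R^2L^2-1)/2>RL^2$. Almost every such image has infinitely many feasible explanations, even when $c$ is known.

\subsection{The Image Size Has the Right Order}
If $\min\{I,J\}\le L$, the rank constraint is vacuous. The one-parameter class $f((1-\theta)x+\theta\one/R)$ then gives false solutions. Next, consider the functions that differ from $f$ at no more than $J$ points. They form a tame class with $n=J(K+d)$, which can absorb a change of one row profile. The same holds for columns. So, for fixed $R$ and $K$, a side length of order $n+L$ is necessary in Theorem~\ref{thm:main}.

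\section{Conclusion}
The low-rank and simplex constraints of {\sf LL1}-based HU identify generic abundances without a known or invertible mixing law. In the single-band case, the nonlinearity is what makes identification possible. Several questions remain open. The factor $8R^4$ in \eqref{eq:size} is too large for common benchmark images, and we have not treated small margins. We also have no noise rates, and no efficient algorithm for non-injective $f$.

\appendices

\section{Three Lemmas}
In Appendices A--C we assume $\mu\ge2R^2$ and write $F(a,b)=f(s(a,b))$. Rows and columns play symmetric roles, so every statement has a transposed version. By analyticity, \eqref{eq:deg} cannot hold on a nonempty open set unless $z=0$. Taking $z\in H$ gives:
\begin{itemize}
\item[(N)] Every nonempty open subset of $\Delta^\circ$ contains points $x^1,\dots,x^d$ with $\bigcap_c\ker Df(x^c)=\{0\}$ in $H$.
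\end{itemize}

For $w\in\RR^R$, let $M_w$ be the bilinear form $w^\top s$ on $\cU\times\cV$. Call $a\in\cA$ {\it regular} if two conditions hold. First, $s(a,\cdot):\cV\to\RR^R$ is onto. Second, the only $\xi\in\cU$ for which $s(\xi,\cdot)$ vanishes on $\ker s(a,\cdot)$ are the multiples of $a$. By \eqref{eq:sum}, $\ker s(a,\cdot)\subset\cV_0$ for every $a\in\cA$.

\begin{lemma}\label{lem:core}
For almost every $\cU$, any $P$ coordinates are independent on $\cU$, any $Q$ are independent on $\cV$, and almost every $a\in\cA$ is regular. Moreover, for every $w\notin\RR\one$:
\begin{itemize}
\item[(a)] $\rank M_w\ge L$;
\item[(b)] $\rank M_w>L$ if $w=\lambda e_r+t\one$ with $t\ne0$;
\item[(c)] $\rank M_w>L+\mu-R$, unless $w\in\spn\{e_r,\one\}$ for some $r$.
\end{itemize}
\end{lemma}

\begin{proof}
The claim on coordinates says that the maximal minors of basis matrices $U$ and $V$ are nonzero, which holds generically.

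{\it Ranks.} Let $\Sigma=\mathrm{diag}(0,w_1I_L,\dots,w_RI_L)$. Since $U^\top V=0$, the matrix of $M_w$ is $U^\top(\Sigma-tI_N)V$ for every $t$. If $\Sigma-tI_N$ has rank $\nu$, Sylvester's inequality gives
\begin{align*}
\rank M_w&\ge\min\{P,\nu\}+\min\{Q,\nu\}-\nu\\
&=\min\{\nu,P,Q,N-\nu\}.
\end{align*}
Let $t$ be a most frequent entry of $w$, with multiplicity $\kappa<R$. Then $\nu\ge(R-\kappa)L$ and $N-\nu\ge\kappa L$. This proves (a), and it proves (c) when $2\le\kappa\le R-2$. In case (b) we have $\nu=L+1$, which proves (b).

It remains to prove (c) when the entries of $w$ are distinct. Use the chart $U=[I_P;X^\top]$, $V=[X;-I_Q]$, with the columns of $X$ indexed by the last $Q$ coordinates. Then $M_w$ has entries $(\Sigma_{\alpha\alpha}-\Sigma_{\beta\beta})X_{\alpha\beta}$. Delete the row of coordinate $0$. The remaining coefficients vanish only on the $l\times(L-l)$ submatrix of the block, if any, that is split between the first $P$ and the last $Q$ coordinates. List these $l$ rows first, and put $\ell=L+\mu-R$.

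If the rank is at most $\ell$, then at least $P-1-\ell\ge R-1$ rows lie in the span of their predecessors. For one of the first $l$ rows, this imposes at least $Q-L$ conditions on that row of $X$. For any other row it imposes at least $Q-\ell$. Both numbers are at least $R$. So, for fixed $w$, the bad $X$ form a semialgebraic set of codimension at least $R(R-1)>R$. The union of these sets over $w\in\RR^R$ is null.

{\it Regularity.} Let $a^{[r]}$ be $a$ with all blocks except block $r$ set to zero. Put $E=\spn\{a^{[0]},\dots,a^{[R]}\}$, and let $E_r$ be the sum of $E$ and the coordinate space of block $r$. Choose $a$ first and then a generic $\cU\ni a$. Since $\dim E_r\le L+R\le Q$, we get $\cU\cap E_r=\RR a$ for all $r\ge1$.

The $r$th entry of $s(a,\cdot)$ is represented by $a^{[r]}$ modulo $\cU$. A combination of $a^{[1]},\dots,a^{[R]}$ that lies in $\cU$ is a multiple of $a$ with zero coordinate $0$, hence is zero. So $s(a,\cdot)$ is onto. If $s(\xi,\cdot)$ vanishes on its kernel, then $\xi^{[r]}\in E+\cU$. Since $\cU\cap E_r\subset E$, this gives $\xi^{[r]}\in E$ for each $r$. Thus $\xi\in\cU\cap E=\RR a$.
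\end{proof}

From now on, $\cU$ satisfies Lemma~\ref{lem:core}. The next lemma is a known fact about locally linearly dependent operators \cite{BS}.

\begin{lemma}\label{lem:onto}
Let $\cX\subset\cU_0$ and $\mathcal Y\subset\cV$ be subspaces whose codimensions in $\cU$ and $\cV$ sum to at most $L-d$. Then $s(\cX,b)=H$ for almost every $b\in\mathcal Y$.
\end{lemma}

\begin{proof}
Let $s(\cdot,b)|_{\cX}$ attain its largest rank at $b=\bar b$, and suppose that this rank is below $d$. Choose $w\notin\RR\one$ orthogonal to $s(\cX,\bar b)$. If $\xi\in\cX$ and $s(\xi,\bar b)=0$, then $s(\xi,b)\in s(\cX,\bar b)$ for all $b\in\mathcal Y$; otherwise the rank would increase at $\bar b+\epsilon b$. So $M_w$ has rank below $d$ on $\cX\times\mathcal Y$, hence below $L$ on $\cU\times\cV$. This contradicts Lemma~\ref{lem:core}(a).
\end{proof}

\begin{lemma}\label{lem:probe}
Let $a$ be regular, and let $\cO\subset\cB$ be nonempty and open with $s(a,\cO)\subset\Delta^\circ$.
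\begin{itemize}
\item[(a)] There are $b^1,\dots,b^d\in\cO$ such that the map $\Gamma=(D_bF(\cdot,b^c))_{c\le d}$ has an injective differential at $a$.
\item[(b)] If $a'\in\cA$ and $F(a,\cdot)$ is a function of $s(a',\cdot)$ on $\cO$, then $a'=a$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $s(a,\cO)$ is open. Choose $b^c$ so that the points $x^c=s(a,b^c)$ satisfy (N).

(a) For $\xi\in\cU_0$ and $\eta\in\ker s(a,\cdot)$, the chain rule gives
\[
D_aD_bF(a,b^c)[\xi,\eta]=Df(x^c)\,s(\xi,\eta).
\]
If $D\Gamma(a)\xi=0$, then $s(\xi,\eta)=0$ for all such $\eta$. So $\xi\in\RR a\cap\cU_0=\{0\}$.

(b) If $s(a',\eta)=0$, then $Df(x^c)s(a,\eta)=0$ for all $c$, and so $s(a,\eta)=0$. Thus $\ker s(a',\cdot)\subset\ker s(a,\cdot)$. The larger space has codimension $R$, so the two are equal. Regularity gives $a'\in\RR a\cap\cA=\{a\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}
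Write $s'(a,b)=s(\phi(a),\psi(b))$. The conclusion is a closed condition on $(a,b)$, and the hypotheses pass to smaller products of open sets. It therefore suffices to prove the conclusion at one point.

\noindent{\it Step 1: $\phi$ is affine on large affine subspaces.}
Apply Lemma~\ref{lem:probe}(a) at a regular point of $\cO_1$, obtaining $b^1,\dots,b^d\in\cO_2$ and $\Gamma$. Define
\[
\tau(a)=\big(s(a,b^c),\,s'(a,b^c)\big)_{c\le d}.
\]
Shrink $\cO_1$ to a ball on which $\Gamma$ is injective and $\tau$ has constant rank. Then $\cX(a)=\ker D\tau(a)$ is a $C^1$ family of subspaces of codimension at most $2d^2$ in $\cU_0$.

Fix $\bar a\in\cO_1$, and put $x^c=s(\bar a,b^c)$ and $\tilde x^c=s'(\bar a,b^c)$. Consider the following {\it affine} equations in $(a,a')\in\cA\times\cA'$, for all $c\le d$ and $\eta\in\cV_0$:
\begin{gather}
s(a,b^c)=x^c,\qquad s(a',\psi(b^c))=\tilde x^c,\label{eq:fr1}\\
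Df(x^c)\,s(a,\eta)=Dg(\tilde x^c)\,s(a',D\psi(b^c)\eta).\label{eq:fr2}
\end{gather}
Take $a,\hat a\in\cO_1$ and $a'=\phi(\hat a)$, and assume \eqref{eq:fr1}. The left side of \eqref{eq:fr2} is then $D_bF(a,b^c)\eta$. By \eqref{eq:fe}, the right side is $D_bF(\hat a,b^c)\eta$. So \eqref{eq:fr2} says that $\Gamma(a)=\Gamma(\hat a)$, that is, $a=\hat a$.

The solutions in the open set $\cO_1\times\phi(\cO_1)$ thus form exactly the graph of $\phi$ over the fiber of $\tau$ through $\bar a$. Hence this fiber is an open subset of the affine space $\bar a+\cX(\bar a)$, and $\phi$ is affine on it. The fiber is also closed in $\cO_1$. It therefore equals the convex set $(\bar a+\cX(\bar a))\cap\cO_1$.

\noindent{\it Step 2: $f$ and $g$ differ by affine maps.}
We have $1+2d^2\le L-d$. By Lemma~\ref{lem:onto} and homogeneity in $b$, there is $(\bar a,\bar b)\in\cO_1\times\cO_2$ with $s(\cX(\bar a),\bar b)=H$. The same holds for all nearby $(a,b)$, to which we now restrict. By Step 1, for small $\xi\in\cX(a)$,
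\[
f\big(s(a,b)+s(\xi,b)\big)=g\big(s'(a,b)+s(D\phi(a)\xi,\psi(b))\big).
\]
Suppose that $\xi\in\cX(a)$ and $s(D\phi(a)\xi,\psi(b))=0$. Then $f$ is constant in the direction $s(\xi,b)$ on a neighborhood of $s(a,b)$. By (N), $s(\xi,b)=0$. Both linear maps of $\xi$ take values in $H$, and $s(\cdot,b)$ is onto, so their kernels coincide. Hence there is an invertible map $\Lambda(a,b)$ of $H$ with
\begin{equation}\label{eq:Lam}
s(D\phi(a)\xi,\psi(b))=\Lambda(a,b)\,s(\xi,b),\qquad\xi\in\cX(a).
\end{equation}
It is $C^1$ in $(a,b)$. For all $x$ near $s(\bar a,\bar b)$ and all $(a,b)$ near $(\bar a,\bar b)$, we obtain
\begin{equation}\label{eq:link}
f(x)=g\big(s'(a,b)+\Lambda(a,b)(x-s(a,b))\big).
\end{equation}

\noindent{\it Step 3: $\Lambda$ is a scaled permutation.}
Fix $a$ and $r$. Write the $r$th entry of $\Lambda(a,b)z$ as $w(b)^\top z$, with $0\ne w(b)\in H$. Let $\cX_r$ consist of those $\xi\in\cX(a)$ for which block $r$ of $D\phi(a)\xi$ vanishes. This space does not depend on $b$, and its codimension in $\cX(a)$ is at most $L$. By \eqref{eq:Lam}, $w(b)^\top s(\xi,b)=0$ for $\xi\in\cX_r$. Differentiating in a direction $\eta\in\cV_0$ gives
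\[
w(b)^\top s(\xi,\eta)=-(Dw(b)\eta)^\top s(\xi,b).
\]
If also $s(\xi,b)=0$, then $M_{w(b)}(\xi,\cdot)$ vanishes on $\cV_0+\RR b=\cV$. Counting codimensions,
\[
\rank M_{w(b)}\le1+2d^2+L+d\le L+\mu-R .
\]
By Lemma~\ref{lem:core}(c), $(\Lambda z)_r=\lambda_rz_{\sigma(r)}$ on $H$, for some index $\sigma(r)$ and some $\lambda_r\neq0$.

Since $R\ge3$, any two coordinates are independent on $H$. As $\Lambda$ is onto, $\sigma$ is injective. The only linear relation among the coordinates on $H$ is their sum, so all the $\lambda_r$ are equal. Thus $\Lambda=\lambda(a,b)\Pi$. By continuity, the permutation matrix $\Pi$ is constant near $(\bar a,\bar b)$.

\noindent{\it Step 4: removing the scale and the shift.}
Put $v=\Pi^{-1}s'-\lambda s$, so that $\lambda=1-\one^\top v$. With $\tilde g=g\circ\Pi$, equation \eqref{eq:link} reads $f(x)=\tilde g(\lambda x+v)$. Differentiating in $x$ gives $Df(x)=\lambda D\tilde g(\lambda x+v)$. Differentiating in any direction of $(a,b)$ then gives
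\[
Df(x)\big(\dot v-(\one^\top\dot v)x\big)=0
\]
on an open set of $x$. By nondegeneracy, $\dot v=0$. So $v$ and $\lambda$ are constant near $(\bar a,\bar b)$.

The $r$th entry of $\Pi^{-1}s'$ now agrees with $M_w$ on a product of open sets, where $w=\lambda e_r+v_r\one$. These open sets span $\cU$ and $\cV$. The entry is a sum of $L$ products of a function of $a$ and a function of $b$, so $\rank M_w\le L$. Lemma~\ref{lem:core}(b) gives $v_r=0$. Hence $v=0$, $\lambda=1$, and $s'=\Pi s$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We show that most rows and columns can be moved freely while the parameters of a competing solution stay fixed. Proposition~\ref{prop:rigid} then applies. Bounding the number of samples by the dimension of a tame family is an idea used by Sontag \cite{Sontag}.

\subsection{Dimension of a Tuple}
Work in the o-minimal structure generated by the real field, $f$, and the class $\{g_\theta\}$. Encode subspaces by their orthogonal projectors. For real tuples $x$ and $C$, let $\dim(x|C)$ be the least dimension of a set that contains $x$ and is definable with parameters $C$. A point $x$ of a $C$-definable manifold is {\it generic over} $C$ if $\dim(x|C)$ equals the dimension of the manifold. We omit $C$ when it is empty. We use these standard facts \cite{Pillay,vdD}.
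\begin{itemize}
\item[(D1)] $\dim(x,y|C)=\dim(x|y,C)+\dim(y|C)$, and enlarging $C$ cannot increase $\dim(x|C)$.
\item[(D2)] $\dim(x|y,C)=0$ if and only if $x=h(y)$ for a $C$-definable map $h$. This holds if $x$ is an isolated point of a $(y,C)$-definable set.
\item[(D3)] Let $x$ be generic over $C$. A $C$-definable property of $x$ holds on a neighborhood of $x$. A $C$-definable map $h$ is $C^2$ and of constant rank near $x$, and this rank equals $\dim(h(x)|C)$.
\end{itemize}
We also need the following consequence.
\begin{itemize}
\item[(D4)] Let $x_1,x_2,\dots$ be finitely many points that are jointly generic over $C$. After deleting at most $\dim(y|C)$ of them, the rest are jointly generic over $(C,y)$.
\end{itemize}
Indeed, by (D1), the shortfalls of $\dim(x_t|C,y,x_1,\dots,x_{t-1})$ from the full dimensions sum to at most $\dim(y|C)$. Delete the points with a positive shortfall.

Only countably many sets are definable without parameters, and those of lower dimension are null. A random scene is therefore almost surely generic. Fix a generic scene. Its subscenes are generic. By (D3), its subspace satisfies Lemma~\ref{lem:core} and its profiles are regular.

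\subsection{A Small Subimage Loses Few Dimensions}
\begin{lemma}\label{lem:dim}
Let $k=2d$. Let $Y_0$ be the image of a generic positive scene with $I_0\ge kN$ rows and $J_0\ge kN$ columns. With $\delta=dk(I_0+J_0)$,
\[
\dim(Y_0)\ge PQ+I_0p+J_0q-RL^2-\delta .
\]
\end{lemma}

\begin{proof}
The profiles span $\cU$ and $\cV$, so all $A_r$ and $B_r$ have rank $L$. The maps thus determine the scene up to one invertible $L\times L$ matrix per material. Hence their dimension is $PQ+I_0p+J_0q-RL^2$.

Let $\mathcal C_a=\{(\ell(a_i))_i:\ell\in\cU^*\}$, define $\mathcal C_b$ likewise, and put $\mathcal G=\mathcal C_a\otimes\RR^{J_0}+\RR^{I_0}\otimes\mathcal C_b$. Every first-order variation of $S_r$ lies in $\mathcal G$. Let $\mathcal K$ be the space of tuples $E\in\mathcal G^R$ whose entries $E_{ij}\in\RR^R$ satisfy
\begin{equation}\label{eq:K}
E_{ij}\in H,\qquad Df(s_{ij})E_{ij}=0\quad\text{for all }i,j.
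\end{equation}
By (D3), it suffices to prove $\dim\mathcal K\le\delta$ almost everywhere.

Fix $\cU$. Among configurations of profiles that span $\cU$ and $\cV$, this inequality is a lower bound on the rank of an analytic matrix. So we need only one example in each connected component of the positive configurations. Moving every $a_i$ straight to $a_1$, and then every $b_j$ straight to $b_1$, preserves positivity. Each component therefore contains all configurations clustered near some pair $(a^*,b^*)$.

{\it Centers.} Put $\mathcal Y=\RR b^*+\ker s(a^*,\cdot)$, which has codimension at most $d$. Choose $b^1,\dots,b^k\in\mathcal Y\cap\cB$ near $b^*$ so that $\xi\mapsto(s(\xi,b^\beta))_\beta$ maps $\cU_0$ onto $H^k$. This is done by applying Lemma~\ref{lem:onto} successively, with $\cX$ the common kernel of the earlier maps. The codimensions sum to at most $1+dk\le L-d$.

All the vectors $s(a^*,b^\beta)$ equal $s(a^*,b^*)$. Choose $x^1,\dots,x^d$ as in (N), close to this point. Give the pair $(\alpha,\beta)\in\{1,\dots,k\}^2$ the color $c$ if $\beta-\alpha$ is $2c-2$ or $2c-1$ modulo $k$. Each color class is a Hamiltonian cycle of the complete bipartite graph. By surjectivity, there are $a^1,\dots,a^k\in\cA$ near $a^*$ such that $s(a^\alpha,b^\beta)=x^c$ whenever $(\alpha,\beta)$ has color $c$.

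{\it Degeneration.} Divide the rows into $k$ groups of size at least $N$. In group $\alpha$, set $a_i=a^\alpha+\epsilon\xi_i$ with $\xi_i\in\cU_0$. Let one {\it base row} have $\xi_i=0$, and let the other $\xi_i$ span $\cU_0$. Let $\Xi\in\RR^{I_0\times p}$ list the coordinates of the $\xi_i$. Treat the columns in the same way, obtaining $\Psi\in\RR^{J_0\times q}$. The row groups $\Xi_\alpha$ and $\Psi_\beta$ have full column rank.

Take a basis of the functionals in $\cU^*$ that vanish at all $a^\alpha$, and complete it to a basis of $\cU^*$. Divide the corresponding first vectors of $\mathcal C_a$ by $\epsilon$. As $\epsilon\to0$, these vectors stay fixed in the range of $\Xi$, and the others tend to groupwise constant vectors. The limits are independent. So $\mathcal C_a$ converges to a subspace of the sum of these two spaces, and similarly for $\mathcal C_b$. Let $\mathcal G_0$ be the resulting limit of $\mathcal G$. Define $\mathcal K_0\subset\mathcal G_0^R$ by \eqref{eq:K} at $\epsilon=0$. By compactness of Grassmannians, $\dim\mathcal K\le\dim\mathcal K_0$ for small $\epsilon>0$.

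{\it The limit.} Let $\nabla$ subtract from each row the base row of its group, and then do the same for the columns. Let $E\in\mathcal K_0$, and let $\gamma$ be a row of $Df(x^c)$. The matrix $\nabla[\gamma(E_{ij})]$ has the form $\Xi X^\top+Z\Psi^\top$, and it vanishes on all blocks of color $c$. On such a block, $\Xi_\alpha X_\beta^\top+Z_\alpha\Psi_\beta^\top=0$. Full column rank gives
\[
Z_\alpha=\Xi_\alpha W_{\alpha\beta},\qquad X_\beta^\top=-W_{\alpha\beta}\Psi_\beta^\top .
\]
Here $W_{\alpha\beta}$ is determined by $\alpha$ alone, and also by $\beta$ alone. The color class is connected and spanning, so $W_{\alpha\beta}$ is constant and the whole matrix vanishes.

By (N), the functionals $\gamma$ span $H^*$. So $\nabla$ annihilates each of the $R$ matrices in $E$. Thus $E$ is determined by its base rows and columns, and $\dim\mathcal K_0\le dk(I_0+J_0)$.
\end{proof}

\subsection{Completion of the Proof}
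Let $(\theta,S')$ solve \eqref{eq:crit}. Factor $S'_r=A'_r(B'_r)^\top$ with $A'_r$ of rank $L$. Let $\cU'$ be the span of the row profiles $a'_i$. This gives a scene of some type $(P',Q')$.

\noindent{\it Step 1: most profiles remain generic.}
Choose $I_0,J_0\in[kN,(k+1)N]$ with $J_0-I_0=N-P-P'$. This choice gives
\begin{equation}\label{eq:bal}
P'Q'+I_0p'+J_0q'=PQ+I_0p+J_0q .
\end{equation}
Select $J_0$ columns, and select $I_0$ rows whose profiles $a'_i$ span $\cU'$. Call them {\it anchors}. Change the basis in each competing block so that $A'_r$ contains an identity matrix within the anchor rows. Let $X_0$ and $X'_0$ be the true and competing scenes on the anchors, and let $Y_0$ be their common image.

The changes of basis act freely on scenes whose $A'_r$ have rank $L$. So the normalized $X'_0$ lies in a set, definable without parameters, whose dimension is the left side of \eqref{eq:bal} minus $RL^2$. The image $Y_0$ is a definable function of $X_0$, and also of $(\theta,X'_0)$. By (D1), \eqref{eq:bal} and Lemma~\ref{lem:dim},
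\[
\dim(\theta,X'_0|X_0)\le\dim(\theta,X'_0)-\dim(Y_0)\le n+\delta .
\]
Put $C=(X_0,\theta,X'_0)$. By (D4), all but $n+\delta$ of the true non-anchor profiles are jointly generic over $C$. Call their rows and columns {\it good}. There are at least $2N$ good rows and $2N$ good columns, because
\begin{align*}
(k+1)N+\delta+2N&\le(8d^3+4d^2+2d+3)N\\
&\le8R^2dN\le8R^4L .
\end{align*}

\noindent{\it Step 2: the competing profiles are functions of the true ones.}
Let $i$ be good. Intersect the kernels of $D_aF(a_i,b_j)$ over the anchor columns, one column at a time. Suppose that a nonzero intersection does not shrink at column $j$. By (D3), $D_aF(a_i,b)$ then vanishes on it for all $b$ near $b_j$. This contradicts Lemma~\ref{lem:probe}(a). Since $J_0\ge p$, the final intersection is zero.

So $a_i$ is an isolated solution of $F(a,b_j)=y_{ij}$, with $j$ ranging over the anchors. These pixels equal $g_\theta(s(a'_i,b'_j))$, and so $\dim(a_i|a'_i,C)=0$. Hence
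\[
p=\dim(a_i|C)\le\dim(a_i,a'_i|C)=\dim(a'_i|C)\le p' .
\]
Symmetrically, $q\le q'$. Since $p+q=p'+q'$, equality holds throughout, and $\dim(a'_i|a_i,C)=0$. By (D2) and (D3), $a'_i=\phi_i(a_i)$ for a $C$-definable map $\phi_i$ that is a local $C^2$ diffeomorphism from $\cA$ to $\cA'$ at $a_i$. Likewise, $b'_j=\psi_j(b_j)$ for good $j$.

\noindent{\it Step 3: good pixels.}
Let $i$ and $j$ be good, and put $s'(a,b)=s(\phi_i(a),\psi_j(b))$. By (D3), $F=g_\theta\circ s'$ near $(a_i,b_j)$, and $s'$ has constant rank there. The smooth map $F$ is constant on the fibers of $s'$. By the constant rank theorem, $F=g\circ s'$ locally for some $C^2$ map $g$.

Proposition~\ref{prop:rigid} now applies. The entries of $s_{ij}$ are distinct, so the permutation is locally constant. For some $\sigma=\sigma_{ij}$, we thus have near $(a_i,b_j)$
\[
\langle\phi_i(a)^{(r)},\psi_j(b)^{(r)}\rangle=\langle a^{(\sigma(r))},b^{(\sigma(r))}\rangle .
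\]
The right side has rank $L$. So there is an invertible matrix $G_r$ with
\[
a^{(\sigma(r))}=G_r\,\phi_i(a)^{(r)},\qquad\psi_j(b)^{(r)}=G_r^\top b^{(\sigma(r))}.
\]
Any $L+1$ coordinates are independent on $\cU$ and on $\cV$. Hence $(\sigma(r),G_r)$ is determined by the germ of $\phi_i$ alone, and also by that of $\psi_j$ alone. It is therefore the same for all good pairs.

Let $\Pi$ be the matrix of $\sigma$. We obtain $g_\theta(\Pi x)=f(x)$ near $s_{ij}$. Relabel the competing blocks by $\sigma$ and change their bases by the $G_r$. Then all $\phi_i$ and $\psi_j$ become identity germs. In particular, $\cU'=\cU$, and $a'_i=a_i$ and $b'_j=b_j$ for good $i$ and $j$.

\noindent{\it Step 4: all pixels.}
Let $i$ be any row. Since $\dim(a_i,a'_i|C)\le2p<2N$, (D4) gives a good column $j$ with $b_j$ generic over $(C,a_i,a'_i)$. The identity $F(a_i,b)=g_\theta(\Pi s(a'_i,b))$ holds at $b=b_j$, hence on a neighborhood. Lemma~\ref{lem:probe}(b) gives $a'_i=a_i$. The same argument applies to every column. \hfill$\square$

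\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Only the columns $j\le L+1$ enter the first four steps below. Let $\mathcal W=\RR^R/\RR\one$, viewed as the affine functions on $\Delta$ modulo constants. Write $\bar e_r$ for the class of $e_r$. By (F1) and (F2), $\mathcal W$ is a $d$-dimensional subspace of the coefficient space $\RR^m$.

To establish generic properties, we may choose the $b_j$ first and then choose $\cV$ generically among the spaces containing them. Let $z_r\in\RR^{L+1}$ span the kernel of $[b_1^{(r)},\dots,b_{L+1}^{(r)}]$. Up to scale, the $z_r$ are generic. In particular, all minors of $[z_1,\dots,z_R]$ and all sums $\one^\top z_r$ are nonzero. Put $\cZ_0=\spn\{\bar e_r\otimes z_r\}_{r\le R}$.

\noindent{\it Step 1: the affine relations.}
Let $\cZ_1\subset\mathcal W\otimes\RR^{L+1}$ consist of the tuples $(w_j)$ for which $\sum_jw_j^\top s(a,b_j)$ is constant on $\cA$. Let a tilde denote deletion of coordinate $0$, and define
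\[
\pi(w)=\Big(\sum_j w_j(r)\,b_j^{(r)}\Big)_{r\le R}\in\RR^{RL}.
\]
The sum above equals $\langle\tilde a,\pi(w)\rangle$. It is constant on $\cA$ exactly when $\pi(w)\in\widetilde{\cV}$. The map $\pi$ induces a surjection from $\mathcal W\otimes\RR^{L+1}$ onto $\RR^{RL}/\spn\{\tilde b_j\}$, with kernel $\cZ_0$. In this quotient, the image of $\widetilde{\cV}$ is a generic subspace of codimension $RL-Q=p$. So $\cZ_1$ is generic among the subspaces of codimension $p$ that contain $\cZ_0$.

\noindent{\it Step 2: there are no other relations.}
Let $t=\lceil L/2\rceil+1$. Then $dt\le(RL-1)/2\le p$. No nonzero element of $\cZ_0$ has two zero columns, because the $2\times2$ minors of $[z_1,\dots,z_R]$ are nonzero. By Step 1, no nonzero element of $\cZ_1$ is supported on $t$ columns. Dually, for any $t$ columns, the map $\xi\mapsto(s(\xi,b_j))_j$ sends $\cU_0$ onto $H^t$.

Let $Z\in\cZ$ and $u_j=Z(:,j)^\top(\varphi\circ f)$. On the convex open set $\{a\in\cA:s(a,b_j)>0\ \forall j\}$, the functions $\sum_ju_j(s(a,b_j))+\text{const}$ form a space of analytic functions of dimension at most $m(L+1)+1\le I$. Almost surely, evaluation at the $a_i$ is injective on this space. So $\sum_ju_j(s(a,b_j))$ is constant on the whole set.

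Fix $j$ and $z,z'\in H$. Split the other columns into two groups of size at most $t-1$. Choose $\xi\in\cU_0$ with $s(\xi,b_j)=z$ and $s(\xi,b_l)=0$ on the first group. Choose $\xi'$ similarly for $z'$ and the second group. Differentiating along $\xi$ and $\xi'$ leaves $D^2u_j[z,z']=0$ on an open set. Thus $u_j$ is affine, and $\cZ=\cZ_1$.

\noindent{\it Step 3: $\mathcal T=\spn\{\bar e_r^{\otimes3}\otimes z_r\}$.}
The right side lies in $\mathcal T$ because $\cZ_0\subset\cZ$. By symmetry, the first three modes of every $T\in\mathcal T$ lie in $\mathcal W$. The dimension of $\mathcal T$ is smallest for generic $\cZ_1$, and it cannot grow when $\cZ_1$ shrinks. It thus suffices to find one subspace of codimension at most $p$ that contains $\cZ_0$ and gives equality.

Complete $z_1,\dots,z_R$ to a basis of $\RR^{L+1}$, and write elements as $\sum_jv_j\otimes z_j$ with $v_j\in\mathcal W$. Require $v_r\in\RR\bar e_r$ for $r\le R$. Group the other $v_j$ into triples $(v,v',v'')$, padding the last triple with zeros. Identify $\mathcal W$ with the polynomials in $\zeta$ of degree below $d$. For each triple, require
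\[
v(\zeta)+\zeta v'(\zeta)+\zeta^2v''(\zeta)=0 .
\]
The total number of equations is at most
\[
R(R-2)+(R+1)L/3\le(RL-1)/2\le p,
\]
where we used $L\ge7R$.

Let $T=\sum_jT_j\otimes z_j$ have symmetric $T_j$ and all slices in this subspace. For $r\le R$, one mode of $T_r$ lies in $\RR\bar e_r$, so $T_r$ is a multiple of $\bar e_r^{\otimes3}$. Each triple gives symmetric polynomials $T_j,T_{j+1},T_{j+2}$ in $(\zeta_1,\zeta_2,\zeta_3)$. They satisfy $T_j+\zeta_lT_{j+1}+\zeta_l^2T_{j+2}=0$ for $l=3$, and by symmetry for $l=1,2$. The Vandermonde determinant is nonzero, so all three vanish.

\noindent{\it Step 4: separating the terms.}
The families $\{\bar e_r^{\otimes3}\}$ and $\{z_r\}$ are both linearly independent. Let $T$ and $T'$ have coefficients $\omega_r$ and $\omega'_r$ in the basis of Step 3. The nonzero eigenvalues of $T'T^\dagger$ are the ratios $\omega'_r/\omega_r$, which are almost surely distinct. Their eigenvectors are the $\bar e_r^{\otimes3}$. So the algorithm finds the $\bar e_r$ and the $z_r$, up to scale and order.

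\noindent{\it Step 5: shifts and scales.}
We now have $h_r^\top\varphi_{ij}=\lambda_rS_r(i,j)+\kappa_r$ for all pixels, with $\lambda_r\ne0$. Since $\sum_lz_r(l)S_r(1,l)=0$, Step 4 of the algorithm subtracts exactly $\kappa_r$. The maps $S_r$ are almost surely linearly independent and sum to $\one\one^\top$. The last linear system therefore has the unique solution $\rho_r=1/\lambda_r$. \hfill$\square$

\end{document}
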